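# The Path Norm Cost of Approximating Analytic Functions by ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lai, Sun and Wang [1] approximate analytic functions by ReLU networks of width $N$ and depth $L$ at rates $N^{-CL^{\tau}}$, and conclude that depth matters more than width. Their weights are unrestricted. We ask how much of this advantage survives when the path norm of the network is at most $K$. For every non-affine analytic function, we prove that the error is at least $(NL)^{-CK}$. A bounded path norm therefore excludes superpolynomial convergence at any depth. For $N\ge L^{d+3}$ the optimal error is $N^{-\Theta(\min\{K,L\})}$. In one variable and at any sufficiently large fixed depth we find the exact order, which is a step function of $K$ with explicit thresholds. For $x^2$ on $[-1,1]$ it is $N^{-2\lfloor K/4\rfloor}$. The main difficulty is that the path norm does not penalize the length of a path, so one must show that a deep network cannot use the same weight again at many scales.

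## 1 Introduction

### 1.1 Background

Let $\sigma(t)=\max\{t,0\}$. A ReLU network of depth $L$ computes
$$\boldsymbol g_0=\boldsymbol x,\qquad \boldsymbol g_{\ell+1}=\sigma(\boldsymbol A_\ell\boldsymbol g_\ell+\boldsymbol b_\ell)\quad(0\le \ell<L),\qquad F=\boldsymbol A_L\boldsymbol g_L+b_L .$$
Its width is the size of its largest hidden layer. Its *path norm* is
$$P(F)=|\boldsymbol A_L|\cdots|\boldsymbol A_0|\,\boldsymbol 1,$$
with entrywise absolute values. This is the sum, over all input–output paths, of the absolute product of the weights. It is invariant under rescaling of neurons. Norms of this type give generalization bounds that do not depend on the width [6, 7].

Yarotsky [2] showed that deep ReLU networks approximate $x^2$ exponentially fast, and [3, 4] extended this to analytic functions. Lai, Sun and Wang [1] separated the roles of width and depth. They obtain the error $N^{-CL^\tau}$, where $\tau=1$ when $N$ slightly exceeds $L^d$ (up to logarithmic factors in the depth), together with the lower bound $cN^{-2L}$. None of these results bounds the path norm.

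Under a norm constraint much less is known. Jiao, Wang and Yang [8] approximate $x^2$ with bounded norm and error $N^{-2}$. They contrast this with Yarotsky's network, for which their norm bound is a power of the reciprocal error. Beknazaryan [9] avoids the difficulty by changing the activation to $|t|$. He obtains exponential convergence with bounded path norm for $x^2$, and with path norm $\mathcal O(\log^{2d+5}(1/\epsilon))$ for a class of analytic functions.

In the other direction, the norm of a univariate ReLU network controls the variation of its derivative, whatever the depth [10, 11]. This restricts which functions can be approximated, but not how fast. The bounds in [8, 12] concern balls of finite smoothness. To our knowledge, it has not been determined whether exponential convergence to a single analytic function requires the ReLU path norm to grow.

**Table 1.** Approximation rates and path norms.

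| Reference | Target | Norm | Error |
|---|---|---|---|
| [1] | analytic | unrestricted | $\mathcal O(N^{-CL^\tau})$ |
| [2], as estimated in [8] | $x^2$ | $\mathcal O((7/4)^m)$ | $\mathcal O(4^{-m})$ |
| [8] | $x^2$ | $\mathcal O(1)$ | $\mathcal O(N^{-2})$ |
| [9], absolute value activation | analytic | $\mathcal O(\log^{2d+5}(1/\epsilon))$ | $\epsilon$ |
| Theorem 1 | analytic | $K$ | $N^{-\Theta(\min\{K,L\})}$ |
| Theorem 2 | analytic, $d=1$, fixed depth | $K_m<K<K_{m+1}$ | $\Theta(N^{-2m})$ |

### 1.2 Main Results

As in [1], $\mathcal A(\boldsymbol\rho,M)$ consists of the real functions on $[-1,1]^d$ that extend holomorphically, with modulus at most $M$, to the Bernstein polyellipse of parameter $\boldsymbol\rho$. Let $\mathcal F(N,L,K)$ be the set of networks with width at most $N$, depth at most $L$ and path norm at most $K$. Put
$$E(f;N,L,K)=\inf_{F\in\mathcal F(N,L,K)}\|f-F\|_{L^\infty([-1,1]^d)} .$$

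**Theorem 1.** *Let $f\in\mathcal A(\boldsymbol\rho,M)$ be non-affine. There are $c,C>0$, depending only on $f$, with the following properties.*

*(i) For all $N,L$ with $NL\ge2$ and all $K\ge1$,*
$$E(f;N,L,K)\ge (NL)^{-CK}.$$

*(ii) If $K,L\ge C$ and $N\ge L^{d+3}$, then*
$$N^{-C\min\{K,L\}}\le E(f;N,L,K)\le N^{-c\min\{K,L\}} .$$

Thus depth improves the exponent only as far as the norm pays for it. If $N$ is at least a fixed power of $L$, any network attaining the rate $N^{-CL^\tau}$ of [1] has path norm $\Omega(L^\tau)$. Networks of size polylogarithmic in $1/\epsilon$ need path norm
$$\Omega\!\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)$$
to reach accuracy $\epsilon$, and Proposition 1 below attains this order. By [9], part (i) is false for the activation $|t|$.

Networks of fixed depth and growing width are left open in [1]. For these, in one variable, we can identify the exponent exactly. Define
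$$V=\int_{-1}^1|f''|,\qquad K_m=\frac{|f'(-1)|+|f'(1)|}{2}+\Big(m-\frac12\Big)V\quad(m\ge1).$$

**Theorem 2.** *Let $d=1$, let $f\in\mathcal A(\rho,M)$ be non-affine, and let $K_m<K<K_{m+1}$. There are $c,C>0$, depending only on $f$ and $K$, such that for all $N\ge1$ and $L\ge10m+2$,*
$$c\,(2^LLN)^{-2m}\le E(f;N,L,K)\le CN^{-2m}.$$
*For $f(x)=x^2$ we have $K_m=4m$, and the conclusion also holds at $K=K_m$.*

The error is therefore of exact order $N^{-2m}$ at every sufficiently large fixed depth. It remains $N^{-2m+o(1)}$ while $L=o(\log N)$. Each additional $V$ of path norm buys two orders of convergence, and between thresholds extra norm does not change the order.

Both lower bounds persist for any larger norm, such as the product of maximal row sums used in [8]. Theorem 1 is unchanged if paths starting at biases are also counted (Remark 1).

In summary, the contributions are:

- a lower bound that is polynomial in the size at every depth, with an exponent linear in the path norm;
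- a matching construction for all analytic functions of $d$ variables;
- the exact thresholds at which the univariate order changes;
- the order of the path norm that polylogarithmic-size estimators need in regression with analytic targets (Theorem 3).

### 1.3 Notations

- Constants $c,C$ may change from line to line.
- $|Q|$ is the length of an interval, $\#S$ is the cardinality of a set, and $\|\nu\|$ is the total variation of a measure.
- Functions on an interval $[a,b]$ are extended by constants to $\mathbb R$, and their second derivatives are taken as measures. We write $T(h)=\|h''\|=|h'(a)|+|h'(b)|+\operatorname{Var}_{(a,b)}h'$. In particular $T(f)=2K_1$. The symbols $|f''|$, $\operatorname{sgn}f''$ and $\|f''\|_\infty$ refer to the classical derivative on $(-1,1)$.
- $I_n$ is piecewise linear interpolation at the points $k/n$ of $[0,1]$. For $h\in C^2[0,1]$ its error is at most $\|h''\|_\infty n^{-2}$. By the mean value theorem, interpolation does not increase $T$.

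### 1.4 Organization of This Paper

Section 2 proves Theorems 1 and 2. Section 3 treats regression, and Section 4 lists open questions.

## 2 Proofs of Approximation Results

Our constructions refine a piecewise linear interpolant in stages. Each stage creates new kinks and cancels the old ones, and the path norm pays for both. The lower bounds show that this payment cannot be avoided.

Subsection 2.1 reduces the theorems to four propositions. Subsections 2.2–2.4 prove the upper bounds, and Subsections 2.5–2.7 prove the lower bounds.

### 2.1 Proofs of Theorems 1 and 2

**Proposition 1.** *There is $C=C(d,\boldsymbol\rho,M)$ such that, for $f\in\mathcal A(\boldsymbol\rho,M)$, integers $m\ge1$ and $N\ge\max\{C,m^{d+3}\}$,*
$$E(f;N,5m+2,Cm)\le CN^{-2m/(d+3)}.$$

In the next three propositions, $d=1$ and $f$ is analytic and non-affine.

**Proposition 2.** *If $K>K_m$, then $E(f;N,10m+2,K)\le C(f,K)N^{-2m}$. For $f(x)=x^2$ one may take $K=K_m$.*

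**Proposition 3.** *If $0<K<K_{m+1}$, then $E(f;N,L,K)\ge c(f,K,m)(2^LLN)^{-2m}$.*

**Proposition 4.** *If $NL\ge2$ and $1\le K\le L$, then $E(f;N,L,K)\ge(NL)^{-C(f)K}$.*

*Proof of Theorems 1 and 2.* Theorem 2 is the combination of Propositions 2 and 3.

For Theorem 1, choose a segment $t\mapsto\boldsymbol x_0+t\boldsymbol v$, $|t|\le1$, in the cube on which $f$ is not affine. Since $\|\boldsymbol v\|_\infty\le1$, restriction to it does not increase the path norm. The restricted network has at most $(2N)^L$ affine pieces [13]. On an interval where the second derivative of the restricted target stays away from zero, this gives the standard bound
$$E\ge c(2N)^{-2L}.\tag{1}$$
Part (i) follows from (1) if $K>L$, and from Proposition 4 otherwise. The lower bound in (ii) follows from (i), (1) and $L\le N$. For the upper bound, take $m=\lfloor\min\{(L-2)/5,K/C\}\rfloor$ in Proposition 1. ∎

### 2.2 Two Basic Neural Networks

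We use the rules
$$P\Big(\sum a_iF_i+b\Big)\le\sum|a_i|P(F_i),\qquad P(\sigma(F))=P(F),\qquad P(G\circ F)\le P(G)P(F),$$
where $G$ is univariate. A bounded scalar passes through a layer at no cost in norm, as $y=\sigma(y+b)-b$ with $b$ large.

**Lemma 1.** *A continuous piecewise linear function $h$ with $n$ pieces on a compact interval is computed with width $n$, depth $2$ and path norm at most $T(h)/2$.*

*Proof.* The ramp
$$\min\{\max\{t,a\},b\}=b-\sigma(b-a-\sigma(t-a))$$
has path norm $1$ and second derivative $\delta_a-\delta_b$. The measure $h''$ has at most $n+1$ atoms and total mass zero. Repeatedly pair a positive atom with a negative one and remove the smaller of the two masses from both. After at most $n$ steps, $h$ is written as a constant plus a combination of ramps whose absolute coefficients sum to $T(h)/2$. ∎

Let $\Delta_n$ be the sawtooth on $[0,1]$ interpolating $\Delta_n(k/n)=k\bmod2$. For $i\ge2$ let $\phi_i(t)=t-t^i$. This function is concave, with $0\le\phi_i(t)\le i\min\{t,1-t\}$ and $T(\phi_i)=2i$. Lemma 1 gives
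$$P(\Delta_n)\le n^2,\qquad P(I_n\phi_i)\le i.$$

The next lemma extends the sawtooth expansion of the square [2, 5] to all powers. Refinement equations have been used to build networks in [14, 15]. What we need here is a path norm linear in the number of refinements.

**Lemma 2.** *Let $s\ge2$, $n\ge10s$ and $j\ge1$. One network of width $2ns+j$ and depth $5j$ computes all the functions $I_{n^j}\phi_i$, $2\le i\le s$, on $[0,1]$. The path norms $p_{i,j}$ of these outputs satisfy $p_{2,j}\le2j$ and $p_{i,j}\le8i^2j$.*

*Proof.* The case $j=1$ is Lemma 1. Let $j\ge2$.

On the cell $[k/n,(k+1)/n]$ we have $t=c_k+(-1)^k\Delta_n(t)/n$, where $c_k$ is the endpoint at which $\Delta_n$ vanishes. Expand $t^i$ binomially, subtract the linear interpolant, and apply $I_{n^j}$. On this cell we obtain
$$I_{n^j}\phi_i=I_n\phi_i+\sum_{l=2}^i\binom il c_k^{\,i-l}(-1)^{kl}n^{-l}\,y_l,\qquad y_l=(I_{n^{j-1}}\phi_l)\circ\Delta_n.\tag{2}$$
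For $i=2$ this reads $I_{n^j}\phi_2=I_n\phi_2+n^{-2}y_2$, so $p_{2,j}\le2+p_{2,j-1}$.

For $i\ge3$ the coefficients depend on $k$. Let $E_k$ be the union of the cells with indices $k,k+2,k+4,\dots$. Since $0\le y_l(t)\le ln\operatorname{dist}(t,\mathbb Z/n)$, we have
$$y_l\mathbf 1_{E_k}=\sigma\big(y_l-ln\operatorname{dist}(t,E_k)\big).\tag{3}$$
Up to a constant, each distance function is a combination of the $2n$ ramps on half-cells, with coefficients in $\{0,\pm1\}$. Hence (3) has path norm at most $n^2(p_{l,j-1}+2l)$.

Within either parity class, $c_k^{\,i-l}$ is nondecreasing in $k$ and lies in $[0,1]$. It is therefore a combination of the $\mathbf 1_{E_k}$ with nonnegative coefficients of sum at most $1$. By (2) and induction,
$$p_{i,j}\le i+2\sum_{l=2}^i\binom il n^{2-l}(p_{l,j-1}+2l)\le4i^2j+16i^2j\,\frac sn\sum_{l\ge3}\frac{l^2}{l!}\le8i^2j.\tag{4}$$

The network computes $\Delta_n$ in two layers and then runs the network for $j-1$, carrying $t$ along. Two further layers compute the half-cell ramps and the $I_n\phi_i$. A last layer computes (3). Each of the five new layers has at most $2ns$ neurons. ∎

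### 2.3 Proof of Proposition 1

Put $\gamma=1+1/(3d)$. Choose a cutoff $\chi$ of Gevrey order $\gamma$ that equals $1$ on the cube and is supported in a small neighborhood of it. By Cauchy's estimates, $|\partial^{\boldsymbol\alpha}(\chi f)|\le C^{|\boldsymbol\alpha|+1}(\boldsymbol\alpha!)^\gamma$. Expand $\chi f$ in a Fourier series of period $4$ and integrate by parts. On the cube this gives
$$f(\boldsymbol x)=\sum_{\boldsymbol k\in\mathbb Z^d}a_{\boldsymbol k}\cos\big(\pi y_{\boldsymbol k}(\boldsymbol x)\big),\qquad |a_{\boldsymbol k}|\le Ce^{-c\|\boldsymbol k\|_1^{1/\gamma}},$$
where $y_{\boldsymbol k}=\operatorname{dist}(\boldsymbol k\cdot\boldsymbol x/2+b_{\boldsymbol k},2\mathbb Z)\in[0,1]$ and $|b_{\boldsymbol k}|\le1$. By Lemma 1, $y_{\boldsymbol k}$ is computed with depth $2$, width $\|\boldsymbol k\|_1+2$ and path norm $C(1+\|\boldsymbol k\|_1)^2$. Also,
$$\cos\pi y=1-2y-\sum_{i\ge2}e_i\phi_i(y),\qquad|e_i|\le\pi^i/i! .$$

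Set $R=N^{1/(d+3)}$, $s=\lceil R\log N\rceil$ and $n=10s$. Since $m\le R$, both $e^{-s}$ and $n^{-2m}$ are at most $R^{-2m}$. Keep the terms with $\|\boldsymbol k\|_1\le(Cs)^\gamma$ and $i\le s$, and replace each $\phi_i$ by $I_{n^m}\phi_i$. The total error is at most $C(e^{-s}+n^{-2m})\le CR^{-2m}$.

By Lemma 2, the depth is $5m+2$ and the path norm is at most
$$C\sum_{\boldsymbol k}|a_{\boldsymbol k}|(1+\|\boldsymbol k\|_1)^2\Big(2+8m\sum_ii^2|e_i|\Big)\le Cm.$$
There are at most $Cs^{d+1/3}$ frequencies, each needing width $Cs^2$. The total width $Cs^{d+7/3}$ is at most $N$ for $N\ge C$. ∎

**Remark 1.** Let $B(F)$ be the sum analogous to $P(F)$ over paths that start at a bias. Then $B(G\circ F)\le B(G)+P(G)B(F)$. The values carried in Lemma 2 are nonnegative and need no bias. Each piecewise linear block there has $B$ at most four times the bound used for $P$. By (4), the $B$-norms of the outputs satisfy
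$$b_{i,j}\le32i^2j+2\sum_{l=2}^i\binom il n^{-l}b_{l,j-1},$$
so $b_{i,j}\le64i^2j$. Moreover, $B(y_{\boldsymbol k})\le C(1+\|\boldsymbol k\|_1)^2$. Thus Proposition 1 and Theorem 1 also hold for $P+B$.

### 2.4 Proof of Proposition 2

Choose $R$ with $|f^{(i)}|\le C\,i!\,R^i$ on $[-1,1]$. Divide the interval into equal cells $[x_k,x_k+h]$ with $Rh\le1/2$, and let $\Pi f$ be the piecewise linear interpolant on this mesh. Put
$$t_k(x)=\min\{\max\{(x-x_k)/h,0\},1\},\qquad a_{k,i}=-h^if^{(i)}(x_k)/i! .$$
Then $P(t_k)=1/h$, and Taylor expansion gives
$$f=\Pi f+\sum_k\sum_{i\ge2}a_{k,i}\,\phi_i(t_k).$$
Let $q$ be this expression with the terms $i\ge3$ omitted. Since $\sum_k\sum_{i\ge3}i^2|a_{k,i}|/h\le Ch$, we have $T(q)\le2K_1+Ch$.

For a large integer $r$, put $n=r^2$ and $s=\lceil2m\log_2n\rceil$, so that $r\ge10s$. Keep the terms $i\le s$ and replace $\phi_i$ by $I_{n^m}\phi_i$. The resulting function $F$ has error $\mathcal O(n^{-2m})$. By (2), with $I_1\phi_2=0$,
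$$F=\Big[\Pi f+\sum_ka_{k,2}(I_n\phi_2)(t_k)\Big]+\sum_k\frac{a_{k,2}}{n^2}(I_{n^{m-1}}\phi_2)(\Delta_n(t_k))+\sum_k\sum_{i=3}^sa_{k,i}(I_{r^{2m}}\phi_i)(t_k).$$

The bracket is a piecewise linear interpolant of $q$, and we realize it by Lemma 1. We realize the other two sums by Lemma 2, with bases $n$ and $r$ respectively. This gives
$$P(F)\le K_1+Ch+(m-1)\sum_kh|f''(x_k)|+Cmh .$$
The right side tends to $K_1+(m-1)V=K_m$ as $h\to0$. Fix $h$ so that it is at most $K$. The depth is at most $10m+2$ and the width is $\mathcal O(n+rs)=\mathcal O(n)$. Taking $n\asymp N$ proves the bound, with small $N$ absorbed into the constant.

For $x^2$, both terms containing $C$ vanish and the Riemann sum equals $V$. Hence $P(F)\le K_m$. ∎

**Remark 2.** For $x^2$, the construction consists of $\mathcal O(m)$ sums of $\mathcal O(n)$ ramps. These can be evaluated $N-3$ at a time while carrying the argument and two partial sums. Hence $E(x^2;N,L,4m)\le C_m(NL)^{-2m}$ for $N\ge4$. The base $NL$ in Theorem 1(i) therefore cannot be replaced by $N$.

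### 2.5 Curvature Before Cancellation

Fix a univariate $F\in\mathcal F(N,L,K)$ and replace its input by $\min\{\max\{x,-1\},1\}$. A *unit* is one of the following:

- the input;
- an affine combination $g=\sum w_iv_i+b$ formed by the network, including the output $F$;
- a neuron $v=\sigma(g)$.

For each unit $u$, the measure $u''$ has finite support in $[-1,1]$ and total mass zero. Write $P_u$ for the path norm of $u$. Define measures $\mu_u^\pm$ recursively:

- for the input, $\mu^+=\delta_{-1}$ and $\mu^-=\delta_1$;
- for $g=\sum w_iv_i+b$, $\ \mu_g^\pm=\sum_{w_i>0}w_i\mu_{v_i}^\pm+\sum_{w_i<0}|w_i|\mu_{v_i}^\mp$;
- for $v=\sigma(g)$, $\ \mu_v^-=\mu_g^-$ and $\mu_v^+=\mu_g^-+v''$.

Put $\mu_u=\mu_u^++\mu_u^-$. The following lemma refines the variation bounds of [10, 11].

**Lemma 3.** *The measures $\mu_u^\pm$ are nonnegative, each has mass $P_u$, and $u''=\mu_u^+-\mu_u^-$. If $v=\sigma(g)$, then $\mu_v^\pm=\mu_g^\pm$ on $\{v>0\}$, and $\mu_v^\pm(Z)=\mu_g^\pm(Z)$ for every connected component $Z$ of $\{v=0\}$.*

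*Proof.* Only the step $v=\sigma(g)$ needs checking. On $\{v>0\}$ we have $v''=g''$. At a zero $z$ of $v$,
$$v'(z-)\le0\le v'(z+).\tag{5}$$
So $v''\ge0$ on $\{v=0\}$, and $\mu_v^+\ge0$. The masses are preserved because $v''(\mathbb R)=0$. Finally, $v'=g'$ immediately outside each finite endpoint of $Z$, and both derivatives vanish near infinity. Hence $v''(Z)=g''(Z)$. ∎

In particular $\|\mu_F\|\le2K$. Both lower bounds follow by finding a large amount of mass in $\mu_F$.

### 2.6 Proof of Proposition 3

For $\tau>0$ define
$$S(\tau)=\{-1,1\}\cup\{z:\ v(z)=0\text{ and }v''(\{z\})>\tau P_v\text{ for some neuron }v\}.$$
By Lemma 3, each neuron contributes at most $1/\tau$ points.

**Lemma 4.** *If the unit $u$ is computed with $\ell$ hidden layers, then for every bounded open interval $J$,*
$$\pm u''(J)\le\mu_u^\pm(J\cap S(\tau))+(2^{\ell+1}-2)\tau P_u .$$

*Proof.* The claim holds for the input and is preserved by affine combinations. Let $v=\sigma(g)$ and $J=(p,q)$. If $v>0$ on $J$, apply the claim for $g$.

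Otherwise let $J_1=(p,a)$ and $J_2=(b,q)$ be the maximal initial and final subintervals on which $v>0$. If one of them is empty, then $v'$ vanishes at that end of $J$, and we omit the corresponding terms. By (5),
$$v''(J)=g''(J_1)+g''(J_2)+|v'(a-)|+|v'(b+)| .$$
The last two terms are nonnegative. Their contribution at a point $z\in\{a,b\}$ is at most $v''(\{z\})$, also when $a=b$. This is at most $\mu_v^+(\{z\})$, and it is at most $\tau P_v$ unless $z\in S(\tau)$.

Now apply the claim for $g$ on $J_1$ and $J_2$, where $\mu_g^\pm=\mu_v^\pm$. The error coefficient becomes $2(2^\ell-2)+2=2^{\ell+1}-2$. ∎

*Proof of Proposition 3.* Fix a small $\delta>0$. Let $S_0$ consist of $\pm1$ and the finitely many zeros of $f''$ in $(-1,1)$. For $1\le j\le m$ put
$$S_j=S_{j-1}\cup S(\tau_j),\qquad\tau_j=\frac{\delta}{2^{L+1}K\,\#S_{j-1}} .$$
Then $n:=\#S_m\le C(2^LLN)^m$. Put $r=\delta/(n\|f''\|_\infty)$, which is less than $1$ for small $\delta$. It suffices to derive a contradiction from
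$$\epsilon:=\|f-F\|_\infty\le\frac{\delta r}{4n}.$$

Define
$$\xi_j=\operatorname{sgn}(f'')\min\{1,\operatorname{dist}(\cdot,S_j)/r\}$$
on $(-1,1)$, and $\xi_j=0$ elsewhere. These functions are continuous and piecewise linear. They satisfy $\|\xi_j''\|\le4n/r$ and $\int_{-1}^1(1-|\xi_j|)\le nr$. Integrating by parts twice gives
$$\Big|\int\xi_j\,dF''-V\Big|\le\frac{4n\epsilon}r+nr\|f''\|_\infty\le2\delta\qquad(0\le j\le m).\tag{6}$$

Let $\alpha$ equal $\mu_F^+$ where $f''>0$ and $\mu_F^-$ where $f''<0$. Let $\beta$ be defined by the opposite choice. Then $\int\xi_j\,dF''=\int|\xi_j|\,d(\alpha-\beta)$. Put $\chi_j=|\xi_{j-1}|-|\xi_j|\ge0$.

Each level set $\{|\xi_{j-1}|>t\}$ consists of fewer than $\#S_{j-1}$ open intervals, and $f''$ has one sign on each. Apply Lemma 4 with that sign and $\tau=\tau_j$, then integrate over $t\in(0,1)$. Since $\xi_j$ vanishes on $S_j$,
$$V-2\delta\le\int\xi_{j-1}\,dF''\le\int_{S_j}|\xi_{j-1}|\,d\alpha+\delta\le\int\chi_j\,d\alpha+\delta .$$
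By (6), $\int\chi_j\,d(\alpha-\beta)\le4\delta$. In other words, nearly all this mass is cancelled by mass of the opposite sign. Therefore
$$\int\chi_j\,d\mu_F\ge2V-10\delta\qquad(1\le j\le m).\tag{7}$$
Estimate (6) also gives
$$\int|\xi_m|\,d\mu_F\ge V-2\delta.\tag{8}$$

Finally, consider the hat functions $\eta_\pm=\sigma(1-|x\mp1|/r)$. On $[-1,1]$ they satisfy $\eta_++\eta_-\le1-|\xi_0|$. The extension of $f$ has kinks of size $|f'(\pm1)|$ at $\pm1$, so
$$\Big|\int\eta_\pm\,dF''\Big|\ge|f'(\pm1)|-r\|f''\|_\infty-4\epsilon/r.$$
Hence
$$\int(1-|\xi_0|)\,d\mu_F\ge|f'(-1)|+|f'(1)|-4\delta.\tag{9}$$

The integrands in (7)–(9) sum to $1$. Thus
$$2K\ge\|\mu_F\|\ge2K_{m+1}-(10m+6)\delta,$$
which is false for small $\delta$. ∎

### 2.7 Proof of Proposition 4

The factor $2^L$ in Lemma 4 arises because every layer may split an interval. We now split only when a neuron vanishes in both outer thirds of a cell. Otherwise we charge the mass on its zero set, and we show that a typical piece of mass is charged at only $\mathcal O(\log(NL))$ scales. The argument uses two standard devices of harmonic analysis: a Calderón–Zygmund stopping scale, and a random grid as in [16].

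**Decomposing the mass.** For each unit $u$ we define a finite list $\mathcal M_u$ of nonnegative measures with sum $\mu_u$.

- For the input, the list consists of $\delta_{-1}+\delta_1$.
- For $g=\sum w_iv_i+b$, it consists of all $|w_i|\nu$ with $\nu\in\mathcal M_{v_i}$.
- For $v=\sigma(g)$, it consists of all $\nu\mathbf 1_{\{v>0\}}$ with $\nu\in\mathcal M_g$, and the new measure $\beta_v=\mu_v\mathbf 1_{\{v=0\}}$.

Put $U=NL$ and $\lambda=\sum_v\mu_v/P_v$, summed over the input and the neurons with $P_v>0$. Then $\|\lambda\|\le4U$. Since $\beta_v\le P_v\lambda$, induction over the layers gives numbers $c_\nu$ with
$$\nu\le c_\nu\lambda\quad(\nu\in\mathcal M_F),\qquad\sum_{\nu\in\mathcal M_F}c_\nu\le(L+1)K.\tag{10}$$

**Cells and stopping scales.** Let $\Lambda=AU$, where $A\ge1$ will depend only on $f$. Define
$$\kappa(x)=\inf\{j\in\mathbb Z_{\ge0}:\ \lambda([x-3^{-j},x+3^{-j}])>\Lambda3^{-j}\}.$$
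This is finite at every atom of $\lambda$. Fix $\omega\in[0,1)$. For $j\ge0$, the *$j$-cells* are the intervals $\omega+3^{-j}[k,k+1)$, $k\in\mathbb Z$. By the definition of $\kappa$,
$$\lambda(Q)\le\Lambda|Q|\quad\text{if the $j$-cell $Q$ contains a point with }\kappa>j.\tag{11}$$

Call a cell *$\nu$-porous* if its first or its last third has $\nu$-measure zero. Let $H_j(\nu)$ be the union of the $\nu$-porous $j$-cells. Let $Y_j$ be the union of the first and last thirds of all $j$-cells.

Fix an integer $W\ge1$. The *charged set* at scale $j$ is
$$R_j(\nu)=\bigcup_{r\ge0}\Big[\big(H_{j+rW}(\nu)\cup\{\kappa\le j+rW\}\big)\cap\bigcap_{0\le s<r}Y_{j+sW}\Big].$$
It has three immediate properties.

- **(a)** It contains $H_j(\nu)$, $\{\kappa\le j\}$ and $Y_j\cap R_{j+W}(\nu)$.
- **(b)** It depends on $\nu$ only through the support, and it grows when the support shrinks.
- **(c)** Its intersection with a $j$-cell $Q$ is unchanged when $\nu$ is replaced by $\nu\mathbf 1_Q$.

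**Lemma 5.** *Let $\theta=12\Lambda3^{-W}$. For every unit $u$, and every interval $J$ of any type contained in a $j$-cell,*
$$|u''(J)|\le\sum_{\nu\in\mathcal M_u}\nu\big(J\cap R_j(\nu\mathbf 1_J)\big)+\theta3^{-j}P_u.\tag{12}$$

*Proof.* For all large $j$, each $j$-cell contains at most one atom of $\lambda$. It is then porous for all the measures involved, and (12) follows from $|u''|\le\mu_u$.

We use downward induction on $j$. Assume (12) at scale $j+W$ for all units, and prove it at scale $j$ by induction through the network. For the input, every cell is porous. Affine combinations preserve (12). It remains to treat $v=\sigma(g)$. Let $Q_1,Q_3$ be the outer thirds of the $j$-cell containing $J$.

*Case 1: $v$ has no zero in $J\cap Q_1$, or no zero in $J\cap Q_3$.* The cell is $\beta_v\mathbf 1_J$-porous, so the term of $\beta_v$ in (12) equals $\beta_v(J)$.

Let $J'$ be the convex hull of $J\cap\{v>0\}$. Every component of $\{v=0\}$ that meets $J'$ lies in $J'$. Lemma 3 therefore gives
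$$v''(J')=g''(J'),\qquad\mu_g(J'\cap\{v=0\})=\beta_v(J'),\qquad|v''(J\setminus J')|\le\beta_v(J\setminus J').$$

Apply (12) to $g$ and $J'$. The mass charged in $\{v=0\}$ is at most $\beta_v(J')$. For $\nu\in\mathcal M_g$, put $\tilde\nu=\nu\mathbf 1_{\{v>0\}}\in\mathcal M_v$. Then $\tilde\nu\mathbf 1_J\le\nu\mathbf 1_{J'}$. By (b), the mass of $\nu$ charged in $\{v>0\}$ is at most $\tilde\nu(J\cap R_j(\tilde\nu\mathbf 1_J))$. Adding these bounds proves (12) for $v$, with the same error term.

*Case 2: $v$ has zeros $a\in J\cap Q_1$ and $b\in J\cap Q_3$.* Write $v''(J)=s_+-s_-$, where $s_-$ and $s_+$ are the one-sided slopes with which $v$ enters and leaves $J$. By (5), $-s_-$ lies between $v''(J\cap(-\infty,a))$ and $v''(J\cap(-\infty,a])$. So $|s_-|\le|v''(J_1)|$ for some interval $J_1\subset J\cap Q_1$. Likewise $|s_+|\le|v''(J_3)|$ for some interval $J_3\subset J\cap Q_3$.

Cut $J_1$ and $J_3$ along the $(j+W)$-cells. This produces at most $\frac23\cdot3^W$ whole cells and at most four partial cells. They are disjoint and lie in $J\cap Y_j$.

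On each whole cell, apply (12) at scale $j+W$. By (a) and (c), the set charged there lies in $R_j(\nu\mathbf 1_J)$.

For a partial cell $J''$ there are two possibilities. If $\kappa\le j+W$ throughout $J''$, then $J''\subset R_j(\nu\mathbf 1_J)$ for every $\nu$, and all of $\mu_v(J'')$ is charged. Otherwise (11) gives $|v''(J'')|\le P_v\Lambda3^{-j-W}$.

The total error is at most
$$\Big(\tfrac23\theta+4\Lambda3^{-W}\Big)3^{-j}P_v=\theta3^{-j}P_v .$$
This proves (12). ∎

Next we count the porous scales. Put
$$q(\nu,x)=\#\{j:\ 0\le j<\kappa(x),\ x\in H_j(\nu)\}.$$

**Lemma 6.** *For every $\omega$, and with an absolute constant $C$,*
$$\sum_{\nu\in\mathcal M_F}\int q(\nu,x)\,d\nu(x)\le CK\log(\Lambda L).$$

*Proof.* Fix $\nu$. Say that a porous cell of positive $\nu$-mass has *rank* $k$ if exactly $k-1$ of its proper ancestors are porous. Cells of equal rank are disjoint, and those of rank $1$ have total length at most $3$. A cell of rank $k+1$ lies in a cell of rank $k$ and avoids a null third of it. So the cells of rank $k$ have total length at most $3(2/3)^{k-1}$.

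If $x$ is an atom of $\nu$ with $q(\nu,x)\ge k$, then it lies in a $j$-cell of rank $k$ with $j<\kappa(x)$. By (10) and (11),
$$\nu\{q\ge k\}\le3\Lambda c_\nu(2/3)^{k-1}.$$
The required sum is therefore at most
$$\sum_{k\ge1}\min\{2K,\ 3\Lambda(L+1)K(2/3)^{k-1}\}\le CK\log(\Lambda L).$$
This proves the lemma. ∎

*Proof of Proposition 4.* Choose $\omega$ uniformly at random. Note that $\kappa$ and $\mathcal M_F$ do not depend on $\omega$. Call an $i$-cell *clean* if $\kappa>i$ throughout it. Put
$$D_i=\sum_Q|F''(Q)|,$$
summed over the clean $i$-cells whose closures lie in $(-1,1)$. Let $W$ be the least positive integer with $2\theta K\le V/4$. Since $K\le U$, we have $W\le C\log U$.

**Step 1: an upper bound for $\sum_i\mathbb ED_i$.** There are at most $2\cdot3^i$ cells in $D_i$. Lemma 5 and (c) give
$$D_i\le\sum_{\nu\in\mathcal M_F}\nu\big(R_i(\nu)\cap\{\kappa>i\}\big)+V/4 .$$

Fix an atom $x$ of $\nu$. The ternary digits $d_1,d_2,\dots$ of the fractional part of $x-\omega$ are independent and uniform. The event $x\in Y_j$ is the event $d_{j+1}\ne1$. The $j$-cell containing $x$, as an interval of $\mathbb R$, is determined by the digits $d_k$ with $k>j$.

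Hence the events $x\in Y_{i+sW}$, $0\le s<r$, each have probability $2/3$. They are jointly independent of each other and of the event $x\in H_{i+rW}(\nu)$. Also, at most $rW$ indices $i<\kappa(x)$ satisfy $\kappa(x)\le i+rW$. Therefore
$$\sum_{0\le i<\kappa(x)}\mathbb P\big(x\in R_i(\nu)\big)\le\sum_{r\ge0}(2/3)^r\big(\mathbb Eq(\nu,x)+rW\big)=3\,\mathbb Eq(\nu,x)+6W .$$
By Lemma 6, for every finite set $\mathcal I$ of scales,
$$\sum_{i\in\mathcal I}\big(\mathbb ED_i-V/4\big)\le CK\log U.\tag{13}$$

**Step 2: a lower bound for each $\mathbb ED_i$.** A cell that is not clean lies in an interval $J$ with $\lambda(J)>\Lambda|J|/2$. A finite family of intervals has a subfamily with the same union and overlap at most two. So the unclean $i$-cells have total length at most $4\|\lambda\|/\Lambda\le16/A$. Choose $A$ with $16\|f''\|_\infty/A\le V/8$.

By uniform continuity of $f''$, there is $i_0=i_0(f)$ such that, for $i\ge i_0$ and every $\omega$, the cells occurring in $D_i$ satisfy
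$$\sum_Q\Big|\int_Qf''\Big|\ge3V/4 .$$

Let $e=F-f$ and $\epsilon=\|e\|_\infty$. Then
$$\|e'\|_{L^2}^2=-\int e\,de''\le\epsilon\,(2K+T(f)),$$
so $\|e'\|_{L^1}\le C\sqrt{\epsilon K}$. The expected sum of $|e'|$ over the endpoints of the $i$-cells is $3^i\|e'\|_{L^1}$. Thus
$$\mathbb ED_i\ge3V/4-C3^i\sqrt{\epsilon K}\ge V/2$$
whenever $i\ge i_0$ and $3^i\le c(\epsilon K)^{-1/2}$.

By (13), there are at most $CK\log U$ such scales. Hence $\log(1/\epsilon)\le CK\log U$, as claimed. ∎

## 3 Nonparametric Regression

We use the model of [1, Section 3]. We observe $n$ independent pairs with $Y_i=f_0(\boldsymbol X_i)+\xi_i$, where $f_0\in\mathcal A(\boldsymbol\rho,M)$ and the noise is Gaussian. The design law $\mu_X$ has a density bounded above and below on the cube.

Let $\hat f$ be a least squares solution over $\mathcal F(N,L,K)$, truncated at a level of order $\log n$. Truncation is a ramp, so it does not increase the path norm. The oracle inequality [17, Lemma 18] and the pseudo-dimension bound [18, Theorem 7], combined as in [1], give
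$$\mathbb E\|\hat f-f_0\|_{L^2(\mu_X)}^2\le C\,\frac{(\log n)^3N^2L^2\log(NL)}n+2E(f_0;N,L,K)^2.\tag{14}$$

**Theorem 3.** *(i) Let $f_0$ be non-affine, $NL\ge2$ and $K\ge1$. Every estimator with values in $\mathcal F(N,L,K)$ has squared $L^2(\mu_X)$ risk at least $(NL)^{-CK}$. In particular, if $NL\le(\log n)^a$ and the risk is at most $n^{-b}$, then*
$$K\ge\frac b{Ca}\cdot\frac{\log n}{\log\log n}.$$

*(ii) For suitable $N\asymp(\log n)^{d+3}$ and $L,K\asymp\log n/\log\log n$, the risk of $\hat f$ is $\mathcal O((\log n)^{2d+11}/n)$, uniformly over $\mathcal A(\boldsymbol\rho,M)$.*

*Proof.* For every $F\in\mathcal F(N,L,K)$, the function $F-f_0$ is $CK$-Lipschitz. By Theorem 1(i), its supremum norm is at least $\epsilon=(NL)^{-CK}$. So $|F-f_0|\ge\epsilon/2$ on a subset of the cube of volume at least $(c\epsilon/K)^d$. This gives (i) after enlarging $C$.

For (ii), apply Proposition 1 with $N=\lceil(\log n)^{d+3}\rceil$ and $m=\lceil\log n/\log\log n\rceil$. The approximation error is at most $C(\log n)^{-2m}\le Cn^{-2}$. Now use (14). ∎

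The power of $\log n$ in (ii) exceeds that of the unconstrained estimator in [1] by two. The purpose of the theorem is to identify the order of the norm. Part (i) also shows that, with bounded norm, any polynomial rate in $n$ requires polynomially many neurons.

## 4 Conclusions

For analytic targets, the exponent of the ReLU approximation rate is governed by the smaller of the depth and the path norm. In one variable and at sufficiently large fixed depth, it rises by exactly two each time the norm crosses one of the equally spaced thresholds $K_m$.

Three questions remain open. First, Theorem 2 identifies the exponent only for $L=o(\log N)$; at polynomial depth we know it only up to a constant factor. Second, we do not know whether the order is a step function of the norm in several variables. Third, for general $f$ our results do not decide the order at the thresholds $K=K_m$ themselves.

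## References

1. Y. Lai, D. Sun, Y. Wang. Approximation of analytic functions by ReLU neural networks with adjustable depth and width. arXiv:2607.10589, 2026.
2. D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
3. W. E, Q. Wang. Exponential convergence of the deep neural network approximation for analytic functions. *Sci. China Math.* 61, 2018.
4. J. Opschoor, C. Schwab, J. Zech. Exponential ReLU DNN expression of holomorphic maps in high dimension. *Constr. Approx.* 55, 2022.
5. J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.* 53, 2021.
6. B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.
7. N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
8. Y. Jiao, Y. Wang, Y. Yang. Approximation bounds for norm constrained neural networks with applications to regression and GANs. *Appl. Comput. Harmon. Anal.* 65, 2023.
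9. A. Beknazaryan. Analytic function approximation by path norm regularized deep networks. arXiv:2104.02095, 2021.
10. T. Huster, C.-Y. J. Chiang, R. Chadha. Limitations of the Lipschitz constant as a defense against adversarial examples. *ECML PKDD 2018 Workshops*, 2019.
11. J. Nakhleh, R. D. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.
12. *Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou.* arXiv:2612.20642, 2026.
13. M. Telgarsky. Representation benefits of deep feedforward networks. arXiv:1509.08101, 2015.
14. I. Daubechies et al. Neural network approximation of refinable functions. *IEEE Trans. Inform. Theory* 69, 2023.
15. B. Després, M. Ancellin. A functional equation with polynomial solutions and application to neural networks. *C. R. Math.* 358, 2020.
16. F. Nazarov, S. Treil, A. Volberg. The $Tb$-theorem on non-homogeneous spaces. *Acta Math.* 190, 2003.
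17. M. Kohler, S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.* 49, 2021.
18. P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20, 2019.
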